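# Eliminating Classical Negation from Hybrid MKNF Rules: A Translation and an Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid MKNF knowledge bases combine Description Logics with nonmonotonic rules, and they were recently extended with classical negation in the rules. We ask whether the extension expresses new queries under the well-founded semantics, and answer this for $\mathcal{SROIQ}$, the logic of OWL 2 DL. First, a data-independent translation leaves at most one occurrence of classical negation, and none unless a rule head negates a non-simple role. If a head negates a predicate of arity three or more, the translation assumes unique names or the absence of equality. Second, the last occurrence cannot be removed in general. Five axioms and five rules, one of which negates a transitive role, define a query on unordered databases that no rules without classical negation can express, over any ontology in $\mathcal{SROIQ}$ or in two-variable logic with counting. The separation needs no complexity-theoretic assumption.

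## 1 Introduction

A long-standing aim of knowledge representation is to use open-world ontologies and closed-world rules together. Hybrid MKNF [3] does so within a single modal logic, and it has a three-valued, well-founded semantics [4, 5]. Sheela, Rey and De Grancey [1] extended it to $\mathrm{hMKNF}\neg$, whose rules may contain classically negated atoms. They were motivated by safety-critical systems, where a conclusion should rest on explicit negative evidence.

The first question about such an extension is whether it can say anything new. In answer set programming, classical negation is removed by renaming [6]. In hybrid MKNF, a negated concept $\neg A$ is removed by an axiom $B\equiv\neg A$ [4]. Sheela et al. [2] suggest disjointness axioms for binary predicates. They also describe a transformation into negation-free knowledge bases and hypothesize that it preserves the semantics.

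Consider, however, a taxiway network with a transitive role $\mathsf{Reach}$, and the statement that *no route leads from $x$ to $y$ if the two have been separated*:

$$\mathbf K\neg\mathsf{Reach}(x,y)\leftarrow\mathbf K\,\mathsf{sep}(x,y).\tag{1}$$

$\mathcal{SROIQ}$ forbids disjointness axioms on transitive roles, so the obvious encoding is unavailable. Many other encodings remain conceivable. Rules can compute transitive closures, they can exchange information with the ontology recursively, and finding a well-founded model may itself involve search [1]. We prove that no encoding works for all databases. Informally, rule (1) constrains the paths inside each model of the ontology, whereas other rules can inspect only what these models have in common.

Our contributions are the following.

- **(i)** We give a translation for $\mathcal{SROIQ}$ ontologies that preserves all three-valued models and leaves at most one occurrence of classical negation. It leaves none unless a head negates a non-simple role. Heads that negate predicates of arity at least three require a condition on equality (Section 2).
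- **(ii)** We exhibit a knowledge base whose only classical negation is that of rule (1), and whose query cannot be expressed without classical negation (Section 3).
- **(iii)** To prove this, we develop a lower-bound method for recursive rules over an ontology with counting and nominals. It combines a parity construction with canonical Ramsey theory (Section 4).

### 1.1 Three-valued Semantics for MKNF

A *literal* is a function-free atom of positive arity or its classical negation. A knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$, identified with its first-order translation, and a finite set $\mathcal P$ of rules

$$\mathbf K\xi_0\leftarrow\mathbf K\xi_1,\dots,\mathbf K\xi_n,\ \mathbf{not}\,\xi_{n+1},\dots,\mathbf{not}\,\xi_m,$$

where the $\xi_i$ are literals. A predicate other than equality $\approx$ is *non-DL* if it does not occur in $\mathcal O$. Rules are DL-safe: each variable occurs in a non-DL $\mathbf K$-literal of the body. As in [1], a rule stands for its ground instances over the constants of $\mathcal K$.

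Interpretations obey the standard name assumption, and we allow two readings of $\approx$. Under the *congruence reading* of [3, 4], entailment is ordinary first-order entailment. Under the *unique names reading*, it is entailment over infinite structures in which distinct constants denote distinct elements. Unless we say otherwise, every result holds under both readings.

Let $(M,N)$ be a pair of sets of interpretations with $\emptyset\ne N\subseteq M$. The value of $\mathbf K\xi$ is $\mathbf t$ if $\xi$ holds throughout $M$, $\mathbf f$ if $\xi$ fails somewhere in $N$, and $\mathbf u$ otherwise. The value of $\mathbf{not}\,\xi$ is obtained by exchanging $\mathbf t$ and $\mathbf f$. Values are ordered by $\mathbf f<\mathbf u<\mathbf t$.

A pair $(M',N')$ *satisfies $\mathcal K$ relative to $(M,N)$* if $\mathcal O$ holds throughout $M'$ and the head of each ground rule has at least the minimum value of its body. Here $\mathbf K$ is evaluated in $(M',N')$ and $\mathbf{not}$ in $(M,N)$.

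The pair $(M,N)$ is a *three-valued model* if it satisfies $\mathcal K$ relative to itself, and no other pair $(M',N')$ with $M\subseteq M'$ and $N\subseteq N'$ (and $M'=N'$ if $M=N$) satisfies $\mathcal K$ relative to it. It is the *well-founded model* if, in addition, $M_1\subseteq M$ and $N\subseteq N_1$ for every three-valued model $(M_1,N_1)$. A well-founded model need not exist.

Fix a finite set $\mathsf{Lit}$ of ground literals that contains those of the ground rules. For $X,S\subseteq\mathsf{Lit}$, let

$$\mathrm{Cn}(X)=\{\xi\in\mathsf{Lit}\mid\mathcal O\cup X\models\xi\}.$$

A rule is *blocked by $S$* if it contains $\mathbf{not}\,\xi$ for some $\xi\in S$. Let $\Gamma(S)$ be the least subset of $\mathsf{Lit}$ closed under $\mathrm{Cn}$ and under the rules not blocked by $S$, with their $\mathbf{not}$-literals deleted. The operator $\Gamma$ is antitone.

**Definition 1.1.** A *stable partition* is a pair $(T,P)$ such that $T=\Gamma(P)$, $P=\Gamma(T)$, $T\subseteq P$, and $\mathcal O\cup P$ is satisfiable. We write $(T,P)\le(T',P')$ if $T\subseteq T'$ and $P'\subseteq P$. The least stable partition, if there is one, is the *well-founded partition*.

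Thus $T$ holds the true literals and $P$ those that are not false. The next lemma restates the characterizations in [1, 5].

**Lemma 1.1.** *The map $(T,P)\mapsto(\mathrm{Mod}(\mathcal O\cup T),\mathrm{Mod}(\mathcal O\cup P))$ is a bijection from stable partitions to three-valued models. Under it, the well-founded partition corresponds to the well-founded model.*

*Proof.* See Appendix B.1. ∎

### 1.2 Ontologies and Specifications

We use $\mathcal{SROIQ}$ as in [7]. A role is *non-simple* if a chain of two or more roles implies it through the role inclusions; transitive roles are an example. Only simple roles may occur in number restrictions, in $\mathsf{Self}$ concepts, and in disjointness, asymmetry and irreflexivity axioms. Role inclusions are regular, so the chains that imply a given role form a regular language.

By $\mathrm C^2$ we mean two-variable first-order logic with counting quantifiers over unary and binary predicates. Constants may occur in atoms $x\approx o$, which we treat as unary atoms.

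To compare expressive power, we separate the data from the rest of a knowledge base.

**Definition 1.2.** A *specification* $\Sigma$ is a knowledge base with designated non-DL *input predicates*, which occur only in rule bodies and are never classically negated. A *database* $D$ is a finite set of ground atoms over the input predicates, and $\Sigma[D]$ is $\Sigma$ with these atoms added as facts. A specification is *negation-free* if its rules contain no classical negation.

A specification $\Sigma'$ with the same input predicates *simulates* $\Sigma$ if, whenever $\Sigma[D]$ has a well-founded model, so does $\Sigma'[D]$, and the two models agree on $\mathbf K\alpha$ for all ground atoms $\alpha$ over the predicates and constants of $\Sigma[D]$.

We count $\approx$ among these predicates only if it occurs in a rule. Assertions and negative facts can be supplied as data through copying rules such as (1). A negation-free specification may use $\mathbf{not}$ in its rules and negation in its ontology.

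## 2 Elimination of Classical Negation

Let $\Sigma$ have a $\mathcal{SROIQ}$ ontology. We replace each literal $\xi$ by an atom $\xi^{\mathrm{hd}}$ in heads and by an atom $\xi^{\mathrm{bd}}$ in bodies. If $\xi$ is an atom, both are $\xi$ itself. If $\xi=\neg p(\bar s)$, they are $p^{\mathrm{hd}}(\bar s)$ and $p^{\mathrm{bd}}(\bar s)$. We use two replacements because $\mathcal{SROIQ}$ has no role complement (see Example A.1).

**Definition 2.1.** The specification $\Sigma^\flat$ is obtained by making these replacements, adding $\mathbf K\,\mathsf{dom}(x)$ to the body of each rule for each of its variables $x$, and adding the following. All new symbols are fresh.

1. *Domain.* Add a fact $\mathbf K\,\mathsf{dom}(a)$ for each constant $a$ of $\Sigma$, and a rule $\mathbf K\,\mathsf{dom}(x_i)\leftarrow\mathbf Kq(\bar x)$ for each input predicate $q$ and position $i$. Add also
$$\mathbf K\,\mathsf{All}(x,y)\leftarrow\mathbf K\,\mathsf{dom}(x),\mathbf K\,\mathsf{dom}(y).$$

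2. *Negated unary $p$.* Put $p^{\mathrm{hd}}=p^{\mathrm{bd}}=\bar p$ and add $\bar p\equiv\neg p$.

3. *Negated binary $p$.* If $p$ is a non-simple role, add $p\circ(p^{\mathrm{hd}})^-\sqsubseteq\mathsf{Clash}$. Otherwise declare $p$ and $p^{\mathrm{hd}}$ disjoint. In both cases add
$$A_p\sqsubseteq\exists R_p.B_p,\qquad R_p\sqsubseteq p,\qquad R_p\sqsubseteq\mathsf{All},\qquad\top\sqsubseteq{\le}1\,\mathsf{All}.B_p,\tag{2}$$
$$\neg A_p\sqsubseteq\exists L_p.\mathsf{Self},\quad L_p\circ\mathsf{All}\sqsubseteq p^{\mathrm{bd}},\quad\neg B_p\sqsubseteq\exists L'_p.\mathsf{Self},\quad\mathsf{All}\circ L'_p\sqsubseteq p^{\mathrm{bd}}.\tag{3}$$
If $p$ is $\approx$, these axioms use in its place a role $\mathsf{Id}$ with $\top\sqsubseteq\exists\mathsf{Id}.\mathsf{Self}\sqcap{\le}1\,\mathsf{Id}.\top$.

4. *Negated $p$ of arity at least three.* Put $p^{\mathrm{hd}}=p^{\mathrm{bd}}=\bar p$. Add $\mathsf{Bot}\sqsubseteq\bot$ and $\mathbf K\,\mathsf{Bot}(x_1)\leftarrow\mathbf Kp(\bar x),\mathbf K\bar p(\bar x)$.

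5. *The remaining occurrence.* If some head of $\Sigma$ negates a non-simple role, add
$$\mathbf K\neg\mathsf{Clash}(x,x)\leftarrow\mathbf K\,\mathsf{dom}(x).\tag{4}$$

Axioms (2) and (3) let a model select a single pair in $p$ and put all other named pairs into $p^{\mathrm{bd}}$. One pair per model suffices, since each non-entailment can have its own countermodel.

Call $\Sigma$ *equality-free* if $\approx$ occurs neither in its rules nor in the first-order translation of its ontology. We need the following condition.

> **(E)** If a head of $\Sigma$ negates a predicate of arity at least three, then $\Sigma$ is equality-free or the unique names reading is used.

**Theorem 2.1 (Elimination).** *Let $\Sigma$ be a $\mathcal{SROIQ}$ specification satisfying (E). Then $\Sigma^\flat$ is a $\mathcal{SROIQ}$ specification, computable in polynomial time, that simulates $\Sigma$. For every $D$, the stable partitions of $\Sigma[D]$ and $\Sigma^\flat[D]$ are order-isomorphic, and corresponding partitions give $\xi$ and $\xi^{\mathrm{bd}}$ the same value.*

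*The rules of $\Sigma^\flat$ contain at most one occurrence of classical negation. They contain none if no head of $\Sigma$ negates a non-simple role.*

*Proof.* See Appendix B.2. ∎

## 3 A Query that Needs Classical Negation

### 3.1 The Specification

The specification $\Sigma^*$ describes a network of switches. Its input predicates are $\mathsf{root}$, $\mathsf{sw}$, $\mathsf{link}$, $\mathsf{opp}$ and $\mathsf{sep}$. Its ontology lies in $\mathcal{SHF}$, a fragment of the logic of OWL Lite:

$$\mathsf{Reach}\circ\mathsf{Reach}\sqsubseteq\mathsf{Reach},\qquad\mathsf{On}\sqsubseteq\mathsf{Reach},\qquad\mathsf{On}\sqsubseteq\mathsf{Sw},\qquad\top\sqsubseteq{\le}1\,\mathsf{Sw}.\top,$$
$$\exists\mathsf{Mon}.(\forall\mathsf{On}.\bot\sqcap\exists\mathsf{Opp}.\forall\mathsf{On}.\bot)\sqsubseteq\mathsf{Alarm}.$$

Its rules are (1) and

$$\mathbf K\,\mathsf{Sw}(x,y)\leftarrow\mathbf K\,\mathsf{sw}(x,y),\qquad\mathbf K\,\mathsf{Reach}(x,y)\leftarrow\mathbf K\,\mathsf{link}(x,y),$$
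$$\mathbf K\,\mathsf{Opp}(x,y)\leftarrow\mathbf K\,\mathsf{opp}(x,y),\qquad\mathbf K\,\mathsf{Mon}(z,x)\leftarrow\mathbf K\,\mathsf{root}(z),\mathbf K\,\mathsf{sw}(x,y).$$

The root monitors all switches and raises an alarm if two opposite switches are both off. The alarm becomes known when every way of avoiding it would connect a separated pair (Example A.2).

**Theorem 3.1 (Separation).** *Let $\Sigma$ be a negation-free specification with the input predicates of $\Sigma^*$, whose ontology is in $\mathcal{SROIQ}$ or in $\mathrm C^2$. There are databases $D_{\mathrm{even}}$, $D_{\mathrm{odd}}$ and a constant $a_0$ such that:*

1. *$\Sigma^*[D_{\mathrm{even}}]$ and $\Sigma^*[D_{\mathrm{odd}}]$ have well-founded models, and $\mathbf K\,\mathsf{Alarm}(a_0)$ is false in the first and true in the second;*
2. *if $\Sigma[D_{\mathrm{even}}]$ and $\Sigma[D_{\mathrm{odd}}]$ both have well-founded models, then $\mathbf K\,\mathsf{Alarm}(a_0)$ has the same value in both.*

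*Hence no such $\Sigma$ simulates $\Sigma^*$.*

The specification $\Sigma$ may use recursion, unstratified default negation, equality, new constants and non-DL predicates of any arity.

### 3.2 The Databases

The databases encode a system of parity equations, following Cai, Fürer and Immerman [11]. They depend on integers $k\ge2$ and $t\ge1$, and on a finite set $C$ of constants containing $a_0$. These are chosen in Section 4.1.

Let $r=k+1$, and take the complete graph on $r+1$ vertices, with edge set $E$. At each vertex $u$, number the set $E(u)$ of incident edges from $1$ to $r$. The number given to $e$ is its *port* at $u$. A map $b$ from the vertices to $\mathbb F_2$ determines the equations $\sum_{e\in E(u)}x(e)=b(u)$, one for each $u$.

**Definition 3.1.** For a vertex $u$ and $m\in\mathbb F_2^{E(u)}$, the *block* $(u,m)$ is the set of *points* $(u,m,i)$ with *index* $i=1,2,\dots$. Its *parity* is $\sum_e m(e)$.

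Let $e\in E(u)$ have port $j$, and let $\varepsilon,\beta\in\mathbb F_2$. A *node* at $u$ with port $j$, *label* $(e,\varepsilon)$ and parity $\beta$ is a set of points that contains exactly $jt$ points from each block $(u,m)$ of parity $\beta$ with $m(e)=\varepsilon$, and no other points.

Each node $v$ gives two new constants $v^{\mathrm{in}}$ and $v^{\mathrm{out}}$, its *copies*. The set $\mathrm{Ind}_b$ consists of $C$ and, for every $u$, the copies of the nodes at $u$ of parity $b(u)$.

A node determines its vertex, port, label and parity. A node with label $(e,\varepsilon)$ represents the statement $x(e)=\varepsilon$. It meets one block for each solution of the equation at $u$ that agrees with this statement.

**Definition 3.2.** The set $D_b$ consists of the following atoms over $\mathrm{Ind}_b$:

- $\mathsf{root}(a_0)$, and $\mathsf{sw}(v^{\mathrm{in}},v^{\mathrm{out}})$ for each node $v$;
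- $\mathsf{opp}(v^{\mathrm{in}},w^{\mathrm{in}})$ if $v$ and $w$ have labels $(e,\varepsilon)$ and $(e,1+\varepsilon)$, each at either end of $e$;
- $\mathsf{link}(v^{\mathrm{out}},w^{\mathrm{in}})$ if $v$ and $w$ are at the same vertex, have ports $j$ and $j+1$, and $v\cap B\subseteq w$ for every block $B$ that both meet;
- $\mathsf{sep}(v^{\mathrm{in}},w^{\mathrm{out}})$ if $v$ and $w$ are at the same vertex, have ports $1$ and $r$, and are disjoint.

The finite sets $\mathrm{Ind}^d_b$ and $D^d_b$ are obtained by keeping only the nodes whose indices are all at most $d$.

**Lemma 3.1.** *Let $d\ge2rt$. Then $\Sigma^*[D^d_b]$ has a well-founded model. In it, $\mathbf K\,\mathsf{Alarm}(a_0)$ is false if $b=0$ and true if $\sum_ub(u)=1$.*

*Proof.* See Appendix B.3. ∎

## 4 Indistinguishability of the Databases

Fix $\Sigma=(\mathcal O,\mathcal P)$ as in Theorem 3.1, and count $\mathsf{Alarm}$ among its predicates. The argument has three steps. We find pairs of elements whose relations can be changed in a model of $\mathcal O$. We use them to show that the ontology cannot detect $b$. We then extend this to the rules.

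### 4.1 Step 1: Free Pairs

The first lemma is the known elimination of role chains [8, 9], in the form we need.

**Lemma 4.1.** *For every ontology in $\mathcal{SROIQ}$ or $\mathrm C^2$ there is a $\mathrm C^2$ sentence $\varphi$ such that each model of the ontology expands to a model of $\varphi$, and each model of $\varphi$ becomes a model of the ontology when some roles are enlarged.*

The *1-type* of an element is the set of atoms in one variable that it satisfies. The *2-type* of a pair is defined likewise with two variables, and includes equality. The next lemma is a version of the treatment of silent 2-types in [14].

**Lemma 4.2.** *For every $\mathrm C^2$ sentence $\varphi$ there is a number $c$ with the following property. In each model of $\varphi$, every element $x$ can be given a set $W(x)\ni x$ of at most $c$ elements, so that the operation below yields a model of $\varphi$.*

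*Call $(x,y)$ free if $y\notin W(x)$ and $x\notin W(y)$. For any collection of free pairs $(x,y)$, distinct as unordered pairs, simultaneously give each the 2-type of some free pair $(x^*,y^*)$, where $x^*$ has the 1-type of $x$ and $y^*$ that of $y$.*

*Proof.* Both lemmas are proved in Appendix B.4. ∎

Call a predicate, or an atom over it, *ontological* if the predicate occurs in $\mathcal O$ or is $\approx$. For each ontological $p$, let $\mathcal O_p$ be $\mathcal O$ with one further axiom over fresh concepts $\mathsf{Pin}_1$ and $\mathsf{Pin}_2$:

- $\mathsf{Pin}_1\sqsubseteq\neg p$ if $p$ is unary;
- $\mathsf{Pin}_1\sqsubseteq\forall p.\neg\mathsf{Pin}_2$ if $p$ is a role;
- $\mathsf{Pin}_1\sqsubseteq\neg\mathsf{Pin}_2$ if $p$ is $\approx$.

Let $\varphi_0$ and $\varphi_p$ be the sentences that Lemma 4.1 gives for $\mathcal O$ and $\mathcal O_p$. Take $c$ large enough in Lemma 4.2 for all of them.

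We now fix the parameters. Let $t=2c+1$. Let $k\ge2$ bound all arities and the number of variables in each rule of $\Sigma$. Let $C$ consist of $a_0$ and the constants of $\Sigma$.

### 4.2 Step 2: The Ontology

For $g\in\mathbb F_2^E$, the *flip* by $g$ sends each point $(u,m,i)$ to $(u,m+g|_{E(u)},i)$. Let $G$ be the group generated by the flips and by the permutations of indices within blocks. Each $\gamma\in G$ acts on blocks as the flip by some $g$ does.

The group acts on nodes and their copies, and it fixes $C$. Put $\partial g(u)=\sum_{e\in E(u)}g(e)$. Then $\gamma$ changes the label $(e,\varepsilon)$ to $(e,\varepsilon+g(e))$. It maps $\mathrm{Ind}_b$ onto $\mathrm{Ind}_{b+\partial g}$, and $D_b$ onto $D_{b+\partial g}$.

**Definition 4.1.** A tuple is *admissible* if it has length at most $k$ and lies in some $\mathrm{Ind}_b$. It *touches* $u$ if it contains a copy of a node at $u$. A *pattern* is a $G$-invariant set of atoms over the predicates of $\Sigma$ with admissible argument tuples. The restrictions of a pattern $S$ to $\mathrm{Ind}_b$ and $\mathrm{Ind}^d_b$ are written $S_b$ and $S^d_b$.

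**Lemma 4.3.** *Let $d\ge d_0=krt$, and let $b$ be arbitrary.*

1. *Every $G$-orbit of admissible tuples contains a tuple over $\mathrm{Ind}^d_b$.*
2. *Two admissible tuples over $\mathrm{Ind}^d_b$ in the same orbit are related by an element of $G$ that maps $\mathrm{Ind}^d_b$ onto itself.*

*Proof.* See Appendix B.5. ∎

In particular, there are finitely many patterns, and an inclusion between patterns can be tested on any one $\mathrm{Ind}^d_b$. The next proposition is the main step.

**Proposition 4.1.** *Let $S$ be a pattern. Whether $\mathcal O\cup S_b$ is satisfiable does not depend on $b$. If the arguments of an atom $\alpha$ lie in both $\mathrm{Ind}_b$ and $\mathrm{Ind}_{b'}$, then $\mathcal O\cup S_b\models\alpha$ if and only if $\mathcal O\cup S_{b'}\models\alpha$.*

*Proof.* See Appendix B.6. ∎

The proof changes $b$ at one vertex. After a Ramsey argument, the copies of each kind at this vertex either all denote one element or range over many elements. Copies of the first kind behave in the same way for both parities. Copies of the second kind can be placed so that those of different nodes form free pairs, and Lemma 4.2 then supplies the relations that the other parity requires.

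### 4.3 Step 3: The Rules

For $\Sigma[D^d_b]$, take $\mathsf{Lit}$ to be the set of all atoms over the predicates of $\Sigma$ and the constants $\mathrm{Ind}^d_b$.

**Proposition 4.2.** *There is $d\ge d_0$ such that the following hold.*

1. *For patterns $T$ and $P$, whether $(T^d_b,P^d_b)$ is a stable partition of $\Sigma[D^d_b]$ does not depend on $b$.*
2. *If $\Sigma[D^d_b]$ has a well-founded partition, it equals $(T^d_b,P^d_b)$ for some patterns $T$ and $P$.*

*Proof.* See Appendix B.7. ∎

**Proof of Theorem 3.1.** Take $d$ from Proposition 4.2, and let $b$ be $1$ at exactly one vertex. Put $D_{\mathrm{even}}=D^d_0$ and $D_{\mathrm{odd}}=D^d_b$. Part 1 is Lemma 3.1.

For part 2, let the two well-founded partitions come from pairs of patterns $(T,P)$ and $(T',P')$. By Proposition 4.2, each pair also restricts to a stable partition over the other database. Since well-founded partitions are least, $(T,P)\le(T',P')\le(T,P)$. The pairs therefore coincide, and they give $\mathsf{Alarm}(a_0)$ the same value. ∎

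## 5 Discussion and Related Works

Table 1 compares our results with earlier treatments of classical negation.

| Negated predicate | Earlier treatment | This paper |
|---|---|---|
| Unary | Complement concept [4] | Eliminable |
| Binary, in bodies | Disjointness proposed [2] | Eliminable; disjointness alone is insufficient |
| Simple role or binary non-DL predicate, in heads | Disjointness proposed [2] | Eliminable |
| Arity at least three | Renaming [2, 6] | Eliminable under (E) |
| Non-simple role, in heads | Disjointness unavailable [7] | Reducible to one occurrence; not eliminable in general |

*Table 1: Data-independent elimination over $\mathcal{SROIQ}$.*

Theorem 3.1 shows that the equivalence hypothesized in [2] cannot hold for all $\mathcal{SHF}$ ontologies, for that transformation or for any other data-independent one into $\mathcal{SROIQ}$. Theorem 2.1 gives a correct translation for the eliminable cases. Its axioms (3) are close to the simulation of concept products in [10]. For dl-programs, Wang et al. [17] eliminate a different construct, nonmonotonic dl-atoms, under answer set semantics.

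The closest separation we know is that of Bienvenu et al. [15], building on Feder and Vardi [16]: over $\mathcal{ALC}$, unions of conjunctive queries are more expressive than atomic queries. There the weaker language makes a single call to the ontology. Here it has recursion through the ontology, default negation, counting and nominals.

Moving a parity defect through a graph is the method of [11]. Hella [12] used it against quantifiers of bounded arity, by encoding the equations in relations of larger arity. In our setting both ontologies receive only unary and binary relations. The nested sets of Definition 3.2 encode equations of arbitrary length in binary relations, so that rule (1) can decode them and a given $\mathrm C^2$ sentence cannot.

Two restrictions in Theorem 3.1 matter. First, the simulation must be independent of the data. For a fixed database one can ground the rules and replace $\neg R(a,a')$ by the concept assertion $(\forall R.\neg\{a'\})(a)$. Second, the databases carry no linear order. On ordered databases, normal programs under the well-founded semantics express every polynomial-time query [18], so such a separation would need a complexity-theoretic lower bound.

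## 6 Conclusion and Future Work

Classical negation strictly increases the expressive power of hybrid MKNF over $\mathcal{SROIQ}$ under the well-founded semantics. Subject to (E), the whole increase comes from negating non-simple roles in rule heads, and the single rule (4) provides all of it.

We leave open whether (E) is necessary. Our separating ontology is not Horn, so the theorem also makes no claim about knowledge bases written in the tractable OWL 2 profiles.

## References

1. A. R. N. Sheela, C. Rey, F. De Grancey. Hybrid MKNF with classical negation in the rule component. arXiv:2607.21202, 2026.
2. A. R. N. Sheela, F. De Grancey, C. Rey, V. Charpenay. Hybrid MKNF for aeronautics applications: usage and heuristics. arXiv:2601.04273, 2026.
3. B. Motik, R. Rosati. Reconciling description logics and rules. *J. ACM* 57(5), 2010.
4. M. Knorr, J. J. Alferes, P. Hitzler. Local closed world reasoning with description logics under the well-founded semantics. *Artificial Intelligence* 175, 2011.
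5. F. Liu, J.-H. You. Three-valued semantics for hybrid MKNF knowledge bases revisited. *Artificial Intelligence* 252, 2017.
6. M. Gelfond, V. Lifschitz. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9, 1991.
7. I. Horrocks, O. Kutz, U. Sattler. The even more irresistible SROIQ. *KR*, 2006.
8. Y. Kazakov. RIQ and SROIQ are harder than SHOIQ. *KR*, 2008.
9. S. Demri, H. de Nivelle. Deciding regular grammar logics with converse through first-order logic. *J. Logic, Language and Information* 14, 2005.
10. S. Rudolph, M. Krötzsch, P. Hitzler. All elephants are bigger than all mice. *Description Logics Workshop*, 2008.
11. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
12. L. Hella. Logical hierarchies in PTIME. *Information and Computation* 129, 1996.
13. P. Erdős, R. Rado. A combinatorial theorem. *J. London Math. Soc.* 25, 1950.
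14. I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *J. Logic, Language and Information* 14, 2005.
15. M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Systems* 39(4), 2014.
16. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM J. Computing* 28, 1998.
17. Y. Wang, T. Eiter, J.-H. You, L.-Y. Yuan, Y.-D. Shen. Eliminating nonmonotonic DL-atoms in description logic programs. *RR*, 2013.
18. E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33(3), 2001.

## A Examples

**Example A.1 (Negation in bodies).** Let the ontology contain $\mathsf{Cleared}\sqcap\exists\mathsf{ob}^-.\top\sqsubseteq\bot$, and suppose $\mathsf{Cleared}(\mathit{rw})$ is derived. Then $\neg\mathsf{ob}(\mathit{ap},\mathit{rw})$ is entailed. A fresh role that is merely disjoint from $\mathsf{ob}$ can be empty, so it misses this consequence. In the translation, a model that falsifies $\mathsf{ob}^{\mathrm{bd}}(\mathit{ap},\mathit{rw})$ must satisfy $\mathsf{ob}(\mathit{ap},\mathit{rw})$, by (2) and (3). Hence $\mathsf{ob}^{\mathrm{bd}}(\mathit{ap},\mathit{rw})$ is entailed.

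**Example A.2 (The alarm query).** Give $\Sigma^*$ the facts $\mathsf{root}(a_0)$, $\mathsf{sw}(1,2)$, $\mathsf{sw}(3,4)$, $\mathsf{opp}(1,3)$ and $\mathsf{sep}(1,2)$. Turning on only the second switch avoids the alarm, so $\mathbf K\,\mathsf{Alarm}(a_0)$ is false. After $\mathsf{sep}(3,4)$ is added, neither switch can be on, and it is true.

**Example A.3 (Why the equations must be long).** Use the congruence reading and the axiom $A\sqsubseteq\{o\}$. Suppose rules derive the non-DL atom $q(\bar a)$ for every triple $\bar a$ in a set $H$. If every model places some triple of $H$ wholly inside $A$, then $q(o,o,o)$ is entailed. Negation-free rules can thus test conditions of bounded arity inside individual models. Our equations have more variables than any predicate of $\Sigma$ has arguments.

## B Proofs

### B.1 Proof of Lemma 1.1

Given $(M,N)$, let $T\subseteq P$ be the sets of literals in $\mathsf{Lit}$ that hold throughout $M$ and throughout $N$. Define $T'$ and $P'$ from $(M',N')$ in the same way. Then $(M',N')$ satisfies $\mathcal K$ relative to $(M,N)$ exactly when:

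- $\mathcal O$ holds throughout $M'$;
- $T'$ is closed under the rules not blocked by $P$;
- $P'$ is closed under the rules not blocked by $T$.

In that case $T'$ and $P'$ are also closed under $\mathrm{Cn}$. Therefore

$$M'\subseteq M^*:=\mathrm{Mod}(\mathcal O\cup\Gamma(P)),\qquad N'\subseteq N^*:=\mathrm{Mod}(\mathcal O\cup\Gamma(T)).$$

We have $N^*\subseteq M^*$, with equality if $M=N$. If $N^*\ne\emptyset$, then $(M^*,N^*)$ itself satisfies $\mathcal K$ relative to $(M,N)$. So $(M,N)$ is a three-valued model exactly when $(M,N)=(M^*,N^*)$, that is, exactly when it is the image of a stable partition.

The components of a stable partition are closed under $\mathrm{Cn}$, and inclusion between such sets is reverse inclusion between their sets of models. This gives injectivity and the last claim. ∎

### B.2 Proof of Theorem 2.1

The only new non-simple roles are $\mathsf{Clash}$ and the roles $p^{\mathrm{bd}}$, and in the ontology they occur only on right-hand sides of role inclusions. Old simple roles stay simple. For regularity, place these new roles above all others and the remaining new roles below all old ones, with the $R_p$ lowest. The atoms $\mathsf{dom}(x)$ ensure DL-safety. The time bound is immediate.

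Fix $D$. Both knowledge bases have the same constants. For each, let $\mathsf{Lit}$ consist of all its ground literals. Let $X$ be a set of heads of ground rules of $\Sigma[D]$. Let $X^\sharp$ consist of:

- the atoms $\xi^{\mathrm{hd}}$ for $\xi\in X$;
- all ground atoms over $\mathsf{dom}$ and $\mathsf{All}$;
- all literals $\neg\mathsf{Clash}(a,a)$, if rule (4) is present;
- the atoms $\mathsf{Bot}(a_1)$ for which $p(\bar a),\neg p(\bar a)\in X$ and $p$ has arity at least three.

**Claim.** *For each literal $\xi$ of $\Sigma[D]$, we have $\mathcal O\cup X\models\xi$ if and only if $\mathcal O^\flat\cup X^\sharp\models\xi^{\mathrm{bd}}$. The two theories are also equisatisfiable.*

Let $I$ be a model of $\mathcal O\cup X$ that falsifies $\xi$. Expand it as follows.

- Make $\mathsf{dom}$ and $\mathsf{All}$ total and $\mathsf{Bot}$ empty. Interpret $\mathsf{Id}$ as equality and $\mathsf{Clash}$ as inequality.
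- Interpret each $p^{\mathrm{hd}}$ as the complement of $p$.
- If $\xi=\neg p(a,a')$, put $A_p=\{a^I\}$ and $B_p=\{a'^I\}$. For every other negated binary predicate, make these two sets empty.
- Put $R_p=A_p\times B_p$, and let $p^{\mathrm{bd}}$ be its complement. Let $L_p$ and $L'_p$ be the identity on the complements of $A_p$ and $B_p$.

This is a model of $\mathcal O^\flat\cup X^\sharp$ that falsifies $\xi^{\mathrm{bd}}$.

Conversely, let $J$ be such a model. It satisfies $\mathcal O$ and the positive literals of $X$. It satisfies the negative unary and binary literals of $X$ by the complement axioms, the disjointness axioms and the literals $\neg\mathsf{Clash}(a,a)$.

If $\xi$ has arity at most two, then $J$ falsifies $\xi$. This is immediate unless $\xi=\neg p(a,a')$. In that case $\mathsf{All}(a,a')$ and (3) give $A_p(a)$ and $B_p(a')$. By (2), $a$ has an $R_p$-successor in $B_p$, and the number restriction makes it equal to $a'$. So $p(a,a')$ holds.

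It remains to interpret the predicates of arity at least three, which do not occur in $\mathcal O$. Suppose first that $X$ contains no negative literal over them. Then $J$ already serves, except that for $\xi=\neg p(\bar a)$ we add $\bar a^J$ to $p$.

Otherwise (E) applies, and we may assume that distinct constants denote distinct elements. In the equality-free case this is arranged by duplicating elements in the reduct to the predicates of $\Sigma$. The required literals of arity at least three contain no complementary pair: $X$ has none because $\mathsf{Bot}$ is empty, and $\xi\notin X$ for such a literal $\xi$ because $J$ falsifies $\xi^{\mathrm{bd}}=\xi^{\mathrm{hd}}$. They can therefore all be satisfied.

Leaving out $\xi$ gives equisatisfiability, and the claim is proved.

For a set $S'$ of literals of $\Sigma^\flat[D]$, put $S'{\downarrow}=\{\xi\mid\xi^{\mathrm{bd}}\in S'\}$. Let $S=S'{\downarrow}$ and $X_0=\emptyset$. Let $X_{i+1}$ be the set of heads of those ground rules of $\Sigma[D]$ that are not blocked by $S$ and whose $\mathbf K$-literals in the body lie in $\mathrm{Cn}(X_i)$. With $X=\bigcup_iX_i$, we have $\Gamma(S)=\mathrm{Cn}(X)$.

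Induction and the claim give $X_i^\sharp\subseteq\Gamma^\flat(S')$. The claim also shows that $\mathrm{Cn}^\flat(X^\sharp)$ is closed under the unblocked rules of $\Sigma^\flat[D]$. For the $\mathsf{Bot}$ rules, note that their bodies are entailed only if the theory is unsatisfiable.

Hence $\Gamma^\flat(S')=\mathrm{Cn}^\flat(X^\sharp)$. This set depends only on $S$, and we call it $\Phi(S)$. The map $\Phi$ is antitone, $\Phi(S){\downarrow}=\Gamma(S)$, and $\mathcal O^\flat\cup\Phi(S)$ is satisfiable exactly when $\mathcal O\cup\Gamma(S)$ is. It follows that

$$(T',P')\mapsto(T'{\downarrow},P'{\downarrow})\qquad\text{and}\qquad(T,P)\mapsto(\Phi(P),\Phi(T))$$

are mutually inverse, order-preserving maps between the stable partitions. Lemma 1.1 completes the proof. ∎

### B.3 Proof of Lemma 3.1

Let $X$ consist of $D^d_b$ and the heads of the rule instances whose bodies lie in $D^d_b$. Interpret the constants by distinct elements of an infinite domain. Make $\mathsf{On}$ empty and $\mathsf{Alarm}$ total, and interpret every other predicate by its positive atoms in $X$.

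Links lead from out-copies to in-copies, so this $\mathsf{Reach}$ is transitive and contains no separated pair. We thus have a model of the ontology and $X$, which shows that no further input atom is entailed. There is no default negation, so $\Gamma$ is constantly $\mathrm{Cn}(X)$ and there is exactly one stable partition. In it, $\mathsf{Alarm}(a_0)$ is true if it is entailed and false otherwise.

*The case $b=0$.* Modify the model as follows. Let $\mathsf{On}$ consist of the pairs $(v^{\mathrm{in}},v^{\mathrm{out}})$ for nodes with a label of the form $(e,0)$. Let $\mathsf{Reach}$ be the transitive closure of $\mathsf{On}\cup\mathsf{link}$, and make $\mathsf{Alarm}$ empty. One switch of every opposite pair is on, so the ontology holds.

A path from an in-copy at port $1$ to an out-copy at port $r$ traverses switched-on nodes $v_1,\dots,v_r$ at one vertex $u$. They all meet the block $B=(u,0)$. Hence

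$$\emptyset\ne v_1\cap B\subseteq v_2\cap B\subseteq\dots\subseteq v_r\cap B,$$

and the endpoints are not separated. So $X$ holds, and the alarm is not entailed.

*The case $\sum_ub(u)=1$.* Suppose a model of the ontology and $X$ falsifies $\mathsf{Alarm}(a_0)$. Call $v$ *on* if $v^{\mathrm{in}}$ has an $\mathsf{On}$-successor. Functionality then gives $\mathsf{Reach}(v^{\mathrm{in}},v^{\mathrm{out}})$.

No two opposite nodes are both off. So each edge $e$ has a value $x(e)$ such that all nodes with label $(e,x(e))$ are on. Since every edge has two ends, some vertex $u$ has $\sum_{e\in E(u)}x(e)\ne b(u)$.

Let $e_1,\dots,e_r$ be the edges at $u$ in port order. For each block $(u,m)$ of parity $b(u)$, choose $j(m)$ with $m(e_{j(m)})\ne x(e_{j(m)})$. We define a node $v_j$ with label $(e_j,x(e_j))$. In a block $(u,m)$ that it must meet, we have $j\ne j(m)$, and we give it the indices

$$1,\dots,jt\quad\text{if }j<j(m),\qquad\qquad rt+1,\dots,rt+jt\quad\text{if }j>j(m).$$

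If $v_j$ and $v_{j+1}$ both meet $(u,m)$, then $j$ and $j+1$ lie on the same side of $j(m)$. So consecutive nodes are linked, and $\mathsf{Reach}(v_1^{\mathrm{in}},v_r^{\mathrm{out}})$ holds. If $v_1$ and $v_r$ both meet $(u,m)$, then $1<j(m)<r$. So $v_1$ and $v_r$ are disjoint and hence separated, which contradicts $X$. ∎

### B.4 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* A $\mathrm C^2$ ontology serves as its own $\varphi$. For $\mathcal{SROIQ}$, express assertions by nominals, pass to negation normal form, and name subconcepts. Non-simple roles then occur in concept inclusions only in the forms $A\sqsubseteq\exists R.B$ and $A\sqsubseteq\forall R.B$.

For each axiom of the second form, take a finite automaton for the chains that imply $R$, and a fresh concept $A_q$ for each state $q$. Replace the axiom by:

- $A\sqsubseteq A_{q_0}$ for the initial state $q_0$;
- $A_q\sqsubseteq\forall R'.A_{q'}$ for each transition $(q,R',q')$;
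- $A_q\sqsubseteq B$ for each final state $q$.

Delete the role inclusions whose right-hand side is non-simple. What remains is expressible in $\mathrm C^2$.

To expand a model of the ontology, let $A_q$ hold at the elements reachable from $A$ along a word that leads to $q$. Conversely, in a model of $\varphi$, close the non-simple roles under the deleted inclusions. Each pair of the enlarged $R$ is joined in the original model by a chain that implies $R$, so the universal restrictions hold. All other axioms are preserved. ∎

*Lemma 4.2.* Name the quantified subformulas by fresh unary predicates, from the inside out, and expand the model accordingly. This replaces $\varphi$ by a sentence $\forall x\,\chi(x)$ and sentences

$$\forall x\,\bigl(Y_i(x)\leftrightarrow\exists^{\ge n_i}y\ \psi_i(x,y)\bigr),$$

with $\chi$ and the $\psi_i$ quantifier-free. Throughout the paper, we take every $\mathrm C^2$ sentence to have been put in this form, so that types record the predicates $Y_i$.

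Let $c=1+\sum_in_i$. Put into $W(x)$ the element $x$ and, for each $i$, either $n_i$ witnesses for $\psi_i$ if $Y_i(x)$ holds, or all its witnesses if $Y_i(x)$ fails.

The operation changes no 1-type. If $Y_i(x)$ holds, the chosen witnesses survive, since they do not form free pairs with $x$. Suppose $Y_i(x)$ fails and $(x,y)$ receives the 2-type of $(x^*,y^*)$. Then $Y_i(x^*)$ fails and $y^*\notin W(x^*)$, so $\psi_i(x^*,y^*)$ is false. Thus $x$ gains no witness. The same argument applies to $y$. ∎

### B.5 Proof of Lemma 4.3

(1) An admissible tuple leaves some vertex $u_0$ untouched. Flip the edge $\{u,u_0\}$ for each touched $u$ at which the parity differs from $b(u)$. The resulting tuple lies in $\mathrm{Ind}_b$. It uses at most $krt$ points of each block, so a permutation of indices moves it into $\mathrm{Ind}^d_b$.

(2) Let $\gamma$ relate the tuples and act on blocks as the flip by $g$. Then $\partial g$ vanishes at every touched vertex. The vertices with $\partial g=1$ are even in number, so we can pair them by edges of the complete graph. Flipping these edges fixes both tuples. After composing $\gamma$ with this flip, we have $\partial g=0$.

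On each block, $\gamma$ sends the points used by the first tuple to points of index at most $d$. Redefine it on the unused points so that it preserves the set of indices at most $d$. ∎

### B.6 Proof of Proposition 4.1

The maps $b$ and $b'$ agree at every vertex touched by $\alpha$. By symmetry, and by changing one vertex at a time, it suffices to prove the following.

> Let $b$ and $b'$ differ at exactly one vertex $u$, not touched by $\alpha$. If $\mathcal O\cup S_b\cup\{\neg\alpha\}$ is satisfiable, so is $\mathcal O\cup S_{b'}\cup\{\neg\alpha\}$.

The statement on satisfiability follows from the same argument with $\alpha$ left out.

Write $\alpha=p(\bar a)$. Let $\varphi=\varphi_p$ if $p$ is ontological, and $\varphi=\varphi_0$ otherwise. By Lemma 4.1 there is a model $I$ of $\varphi$, with a map $h$ interpreting $\mathrm{Ind}_b$, such that:

- **(a)** all ontological atoms of $S_b$ hold;
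- **(b)** if $p$ is ontological, then $\mathsf{Pin}_i$ holds at $h(a_i)$ for each argument $a_i$ of $\alpha$;
- **(c)** if $p$ is not ontological, then $h(\bar z)\ne h(\bar a)$ for every $p(\bar z)\in S_b$.

Fix a finite $Z\subseteq\mathrm{Ind}_{b'}$ that contains $C$ and $\bar a$. We construct a model $I'$ of $\varphi$ on the same domain, and a map $h'$ on $Z$ that agrees with $h$ on $C$, so that (a)–(c) hold for the atoms of $S_{b'}$ over $Z$. The map $h'$ will be injective if $h$ is.

This suffices. Enlarge roles by Lemma 4.1, and interpret the non-ontological predicates minimally. The result satisfies $\mathcal O$, $\neg\alpha$ and the atoms of $S_{b'}$ over $Z$. Compactness then applies under either reading of equality.

Choose $n>|Z|(|Z|+4r)+2c|Z|^2$. Choose $\ell\ge\max(n,k)\,rt$ large enough to hold the configurations of Part 3, whose indices are bounded in terms of $r$ and $t$. A node is *small* if it is at $u$, has parity $b(u)$, and has all indices at most $\ell$.

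**Part 1: Making $h$ canonical.** A *position* in a node is a block together with a rank among the node's points in that block, ordered by index. A *sort* $\sigma$ is a label at $u$ together with some $\kappa\in\{\mathrm{in},\mathrm{out}\}$. There are $4r$ sorts. We may assume the following.

- **(C1)** For small $v$, the 2-type of $(h(v^{\mathrm{in}}),h(v^{\mathrm{out}}))$ depends only on the label of $v$.
- **(C2)** Each sort $\sigma$ has a set $Q_\sigma$ of positions such that, for small $v,w$ with its label, $h(v^\kappa)=h(w^\kappa)$ exactly when $v$ and $w$ have the same points at all positions in $Q_\sigma$.

We use the canonical Ramsey theorem [13]. It states that for every function on the $s$-element subsets of an infinite set of integers, there are an infinite subset $H$ and a set $Q\subseteq\{1,\dots,s\}$ with this property: two $s$-element subsets of $H$ have the same image exactly when their $i$-th smallest elements agree for all $i\in Q$.

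Order the blocks at $u$ of parity $b(u)$. For a label whose nodes have $s$ points, turn an $s$-element set of integers into a node by distributing its elements in increasing order, filling one block after another. Apply the canonical theorem once for each sort, and Ramsey's theorem once for each label to the 2-types in (C1). This gives one infinite set $H$ that serves for all of them.

Choose an $\ell$-element subset of $H$ for each block, with the sets for earlier blocks entirely below those for later ones. Let $\gamma$ permute the indices in these blocks so that $1,\dots,\ell$ go increasingly onto the chosen sets. Replacing $h$ by $h\circ\gamma$ preserves (a)–(c) and gives (C1) and (C2).

A sort is *collapsed* if $Q_\sigma=\emptyset$, and *mobile* otherwise. All copies of small nodes in a collapsed sort denote one element. A copy of a node at $u$, of either parity, is called mobile if its sort is. No other constant is mobile.

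**Part 2: Changing the parity of a tuple.**

*Claim 1. Every tuple $\bar z$ over $\mathrm{Ind}_{b'}$ of length at most $k$ has a tuple $\bar z^*$ over $\mathrm{Ind}_b$ in its orbit with the following properties. Entries not at $u$ are unchanged. Entries at $u$ keep their sorts and become copies of small nodes. Moreover, any one of the nodes at $u$ can be sent to any prescribed small node with its label.*

Let an entry at $u$ exclude the edge in its label, and let an entry at $u'\ne u$ exclude the edge $\{u,u'\}$. There are $k+1$ edges at $u$, so one is not excluded. Flipping it changes the parity at $u$, preserves the labels of the entries at $u$, and fixes all other entries. A permutation of indices at $u$ gives the remaining properties.

**Part 3: Finding free pairs.**

*Claim 2. Let $v\ne w$ be nodes at $u$ of parity $b(u)$, and let $v^\kappa,w^\lambda$ have mobile sorts $\sigma,\tau$. The orbit of $(v,w)$ contains a pair $(\hat v,\hat w)$ of small nodes with the same labels such that $(h(\hat v^\kappa),h(\hat w^\lambda))$ is free.*

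We construct such pairs $(v_{ij},w_{ij})$ of small nodes in the orbit, for $1\le i,j\le t$, with

$$h(v_{ij}^\kappa)=x_i,\qquad h(w_{ij}^\lambda)=y_j,$$

where the $x_i$ are pairwise distinct and so are the $y_j$. At most $2ct<t^2$ of the pairs $(x_i,y_j)$ fail to be free, so this proves the claim.

Two pairs of nodes at $u$ of parity $b(u)$ lie in one orbit if they have the same labels and the same intersection size in every block. We may start with indices at most $2rt$.

*Case 1: the labels differ.* If they have the same edge, the nodes share no block. Otherwise assume, by symmetry, that $v$ has the smaller port. Let $v$ have $s$ points in each block it meets. Then $w$ has at least $s+t$ points in each shared block.

Choose $q\in Q_\tau$. Take nodes $w_1,\dots,w_t$ with the label of $w$ that differ pairwise at $q$ and agree at all other positions. In a shared block $B$, they have at least $s+t-1$ common points $\pi_1<\pi_2<\cdots$.

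With $\rho=|v\cap w\cap B|$, put $\pi_i,\dots,\pi_{i+\rho-1}$ into $v_i$. Complete $v_i$, in all its blocks, with points above all points of the $w_j$, using different points for different $i$. Every pair $(v_i,w_j)$ has the required intersection sizes, and distinct $v_i$ differ at every position. By (C2), the pairs $(v_i,w_j)$ are as required.

*Case 2: the labels agree, and no block contains positions from both $Q_\sigma$ and $Q_\tau$.* Obtain $(v_{ij},w_{ij})$ from $(v,w)$ by adding $i$ to all indices in the blocks that contain a position of $Q_\sigma$, and $j$ to all indices in the other blocks. Again (C2) gives the required properties.

*Case 3: the labels agree, and a block $B=(u,m)$ contains positions $q\in Q_\sigma$ and $q'\in Q_\tau$.* The nodes differ in some block $(u,m')$. The vector $m+m'$ has even parity and vanishes on the edge of the common label. Flipping by it, extended by zero outside $E(u)$, preserves the label and parity of both nodes and maps $(u,m')$ to $B$. So we may assume that $v$ and $w$ differ in $B$.

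Each node now has a point in $B$ that the other lacks. Rearrange their points in $B$, keeping the intersection size, so that the point of $v$ at $q$ is not in $w$ and the point of $w$ at $q'$ is not in $v$. This is possible because each node's unshared points can be inserted anywhere among the shared ones. Space all these points at least $t$ apart.

Obtain $v_i$ by raising the index at $q$ by $i-1$, and $w_j$ by raising the index at $q'$ by $j-1$. Ranks and intersections are unchanged, so the pairs $(v_i,w_j)$ are as required. This proves Claim 2.

**Part 4: Defining $h'$ and $I'$.** For each label at $u$, fix $n$ pairwise disjoint small nodes. By (C2), their copies in a mobile sort denote $n$ distinct elements.

For each node $v$ at $u$ with a copy in $Z$, choose $f(v)$ independently and uniformly from the $n$ nodes with its label. Put $h'(v^\kappa)=h(f(v)^\kappa)$, and let $h'=h$ on the members of $Z$ that are not at $u$.

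Let $Y$ be the set of $h'$-images of the non-mobile members of $Z$. It does not depend on $f$, and $|Y|\le|Z|+4r$. A mobile copy is sent into $Y$ with probability at most $|Y|/n$. Two mobile copies of different nodes are sent to a non-free pair with probability at most $2c/n$. By the choice of $n$, we can fix $f$ so that:

- **(F1)** no mobile member of $Z$ is sent into $Y$;
- **(F2)** mobile members of $Z$ that are copies of different nodes are sent to free pairs, and in particular to distinct elements.

If $h$ is injective, then no sort is collapsed, and (F1) and (F2) make $h'$ injective.

Consider each unordered pair of elements that arises in (F2). Fix one way of writing it as $(h'(v^\kappa),h'(w^\lambda))$. By (F2), the two elements determine $v$ and $w$. Claims 1 and 2 give small nodes $(\hat v,\hat w)$ in the orbit of $(v,w)$, with the same labels, such that $(h(\hat v^\kappa),h(\hat w^\lambda))$ is free.

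Give our pair the 2-type of this free pair. The 1-types match by (C1). By Lemma 4.2, doing this for all the pairs yields a model $I'$ of $\varphi$.

**Part 5: Verification.** Property (b) holds because 1-types are unchanged and $h'(\bar a)=h(\bar a)$.

For (a), let $R(\bar z)\in S_{b'}$ be an ontological atom over $Z$. There are two cases.

Suppose first that $\bar z$ consists of mobile copies $v^{\kappa'},w^{\lambda'}$ of different nodes. Their images received a 2-type in Part 4 through some copies $v^\kappa,w^\lambda$ and nodes $\hat v,\hat w$. Since $h(f(v)^{\kappa'})=h(f(v)^\kappa)$, property (C1) gives $h(\hat v^{\kappa'})=h(\hat v^\kappa)$, and likewise for $\hat w$. By invariance, $R(\hat v^{\kappa'},\hat w^{\lambda'})\in S_b$. The assigned 2-type therefore contains the required atom.

Otherwise the mobile entries of $\bar z$, if any, are copies of a single node $v$. Take $\bar z^*$ from Claim 1, with $v$ sent to $f(v)$. All other entries at $u$ have collapsed sorts, so $h(\bar z^*)=h'(\bar z)$. As $R(\bar z^*)\in S_b$, the atom holds of $h'(\bar z)$ in $I$. By (F1) and (F2), its type was not changed, so it also holds in $I'$.

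For (c), suppose that $p(\bar z)\in S_{b'}$ is over $Z$ and $h'(\bar z)=h'(\bar a)$. The entries of $h'(\bar a)$ lie in $Y$, so by (F1) no entry of $\bar z$ is mobile. Claim 1 then gives $p(\bar z^*)\in S_b$ with

$$h(\bar z^*)=h'(\bar z)=h(\bar a).$$

This contradicts (c) for $h$. ∎

### B.7 Proof of Proposition 4.2

There are finitely many patterns $S$, maps $b$, and atoms $\alpha$ over $\mathrm{Ind}^{d_0}_b$. By compactness, there is one $d\ge d_0$ such that, for all of them:

- $\mathcal O\cup S_b\models\alpha$ exactly when $\mathcal O\cup S^d_b\models\alpha$;
- $\mathcal O\cup S_b$ is satisfiable exactly when $\mathcal O\cup S^d_b$ is.

The first equivalence extends to all atoms over $\mathrm{Ind}^d_b$. Indeed, permuting the indices $1,\dots,d$ within blocks moves such an atom into $\mathrm{Ind}^{d_0}_b$ and preserves both theories.

For a pattern $X$, let $\widehat{\mathrm{Cn}}(X)$ be the set of atoms $\alpha$ such that, for some $b$, $\alpha$ is over $\mathrm{Ind}_b$ and $\mathcal O\cup X_b\models\alpha$. This is a pattern. By Proposition 4.1 and the choice of $d$, its restriction to $\mathrm{Ind}^d_b$ is $\mathrm{Cn}(X^d_b)$ for every $b$.

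For patterns $S$ and $X$, call an instance of a rule of $\Sigma$ *applicable* if its positive body lies in $X$ and it is not blocked by $S$. Let $\widehat R(S,X)$ be the set of heads of applicable instances that lie over some $\mathrm{Ind}_{b'}$. This too is a pattern.

Every atom $\alpha\in\widehat R(S,X)^d_b$ is the head of an applicable instance over $\mathrm{Ind}^d_b$. To see this, use Lemma 4.3(1) to move the values of the at most $k$ variables of an applicable instance into $\mathrm{Ind}^d_b$. Then use Lemma 4.3(2) to move its head back to $\alpha$. Both moves preserve applicability.

Finally, $\widehat D=\bigcup_bD_b$ is a pattern with restrictions $D^d_b$. Let $\widehat\Gamma(S)$ be the least fixpoint of the monotone map

$$X\mapsto\widehat D\cup\widehat{\mathrm{Cn}}(X)\cup\widehat R(S,X)$$

on patterns. Induction on its stages shows that $\widehat\Gamma(S)^d_b=\Gamma(S^d_b)$ in $\Sigma[D^d_b]$, for every $b$.

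So $(T^d_b,P^d_b)$ is stable exactly when $T=\widehat\Gamma(P)$, $P=\widehat\Gamma(T)$, $T\subseteq P$, and $\mathcal O\cup P_b$ is satisfiable. The first three conditions do not mention $b$, and the last is independent of $b$ by Proposition 4.1. This proves (1).

For (2), an element of $G$ that maps $\mathrm{Ind}^d_b$ onto itself preserves $\Sigma[D^d_b]$. It permutes the stable partitions and preserves their order, so it fixes the least one. By Lemma 4.3(2), each component of that partition is then the restriction of its own closure under $G$, and this closure is a pattern. ∎
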